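# How Often Does Inverse-Inverse Reinforcement Learning Fail? Tight Finite Sample Bounds and Worst-Case Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse-inverse reinforcement learning (I-IRL), a decision maker perturbs its budget thresholds so that its true budget passes an adversary's revealed preference test only by a small margin. Pattanayak, Krishnamurthy and Berry bounded the probability that this fails when the decision maker sees the adversary's utility functions in noise. They asked which utility functions make failure most likely. We give three results for smooth budgets, strongly concave utilities and truncated Gaussian noise of level $\sigma$. First, we prove matching upper and lower bounds on the worst-case failure probability of their scheme, for every horizon $K$ and every dimension $m\ge2$. For fixed $\sigma$ this probability is $(K!)^{-(m-1)/m}e^{O(K)}$. Second, we show that for small noise it is close to one until $K$ reaches order $(\sigma\sqrt{\log(1/\sigma)})^{-m}$, even when the masking problem is feasible. Third, we determine the best failure probability attainable by any scheme with a given cap on the violation per round. Rounding the thresholds is optimal, and for a fixed cap it attains $e^{O(K)}/K!$.

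## I. Introduction

Consider a decision maker that maximizes a sequence of utility functions under a private budget constraint. An adversary chooses the utility functions, observes the responses, and tests candidate budgets against Afriat-type inequalities. The I-IRL scheme of Pattanayak, Krishnamurthy and Berry [1] changes the budget thresholds as little as possible while pushing the margin of the true budget below a target.

A decision maker that measures the utility functions in noise can miss the target. Theorem 4 of [1] bounds the probability of a miss by $\Phi(\cdot)^K$, where $\Phi$ is the standard normal cdf and its argument depends on the instance. The paper closes by asking how to design utility functions that maximize this probability. We study both issues through one question: *What is the smallest failure probability that can be guaranteed against every design, and which designs attain it?*

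*Outline and Main Results.* Sec. II sets up the model and Sec. III states the results. Let $F$ be the cdf of the norm of a standard Gaussian vector in $\mathbb R^{m-1}$. Theorem 1 shows that, up to a constant factor, the worst-case failure probability of the scheme of [1] is

$$F\big(\Theta(K^{-1/m})/\sigma\big)^K .$$

This decays faster than any exponential in $K$. On the same instances the bound of [1] tends to one. Theorem 2 locates the horizon at which the worst case changes from almost certain failure to almost certain success. Theorem 3 is a lower bound for all threshold schemes, including those that know the noise, together with a scheme that matches it. Sec. IV constructs the worst-case utility functions. The proofs are in the appendix.

**Related Work.** The adversary's test builds on Afriat [2] and Forges and Minelli [3]. The longer paper [4] extends [1] to noisy and misspecified measurements on the adversary's side; see also the exposition [5]. We know of no earlier lower bound on the failure probability in [1], and of no sharper upper bound.

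The chance that random choices pass a revealed preference test was studied by Bronars [6]. Crawford and Tian [7] study it for a fixed horizon and many goods. Here the dimension is fixed, the budget under test is the true one, and the design is adversarial.

For quadratic utilities, passing the test resembles matching points to their noisy copies. Collier and Dalalyan [8] showed that such matching requires separation of order $\sigma\sqrt{\log K}$ in fixed dimension, and the logarithm in Theorem 2 has the same origin. Kunisky and Niles-Weed [9] treat random configurations. Factorial decay with a dimension-dependent exponent also occurs for random points in convex position [10]. Our deletion argument is a form of backwards analysis [11]. The selection effect behind Theorem 2 is the optimizer's curse of Smith and Winkler [12]. The proofs use none of these results.

## II. Background. Margin Masking with Noisy Utility Functions

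Fix $m\ge2$ and put $d=m-1$. Fix also $\eta\in(0,1)$, $0<\mu\le 1/(5m)$, $L\ge2$ and $0<\rho\le\mu^2$. Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on these parameters and may change between occurrences. The horizon $K\ge2$ and the noise level $\sigma\in(0,\rho]$ are arbitrary.

### A. The Adversary's Test and Its Margin

**Definition 1.** An *instance* consists of a budget $g$, utility functions $u_1,\dots,u_K$ and thresholds $\gamma_1,\dots,\gamma_K\in[1,2]$. With $\Omega=\{\beta\in\mathbb R^m_+:g(\beta)\le3\}$, we require the following.

- **(B1)** The budget $g$ is convex, increasing and $C^2$, with $g(0)=0$. On $\Omega$, $\mu\le\partial_i g\le L$ and $\nabla^2g\preceq LI$.
- **(B2)** Each $u_k$ is $C^2$ on $\Omega$, with $2\mu\le\partial_i u_k\le L$ and $\mu I\preceq-\nabla^2u_k\preceq LI$.
- **(B3)** For $t\in[1,2]$ and $\|\delta\|\le\rho$, every coordinate of the response
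$$b_k(t,\delta)=\operatorname{argmax}\{u_k(\beta)+\delta'\beta:\ \beta\ge0,\ g(\beta)\le t\}$$
is at least $\mu$.

The response is unique, is continuous in $t$, and satisfies $g(b_k(t,\delta))=t$.

Given responses $\beta_1,\dots,\beta_K$, the true budget passes the test of [1, Theorem 2] with multipliers $\lambda_k>0$ if all the numbers

$$\epsilon_{jk}=g(\beta_j)-g(\beta_k)-\lambda_k\big(u_k(\beta_j)-u_k(\beta_k)\big)\tag{1}$$

are nonnegative. Its *margin* is $\psi=\min_{j\ne k}\epsilon_{jk}$. We exclude $j=k$ because $\epsilon_{kk}=0$.

In [1] the multiplier solves $\lambda_k\nabla u_k(\beta_k)=\nabla g(\beta_k)$. Under noise the two gradients are generally not parallel. We therefore allow any fixed measurable rule that selects

$$\lambda_k\in\left[\frac{\nabla g'\nabla u_k}{\|\nabla u_k\|^2},\ \frac{\|\nabla g\|^2}{\nabla g'\nabla u_k}\right],\tag{2}$$

with gradients evaluated at $\beta_k$. The endpoints are the least squares solutions for $\lambda_k$ and for $1/\lambda_k$. They coincide when the gradients are parallel.

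Let $\psi^{\rm true}$ be the margin of the noiseless responses $b_k(\gamma_k,0)$. It is nonnegative, since the $k$th such response minimizes the convex function $g-\lambda_ku_k$.

### B. I-IRL in Noise

The decision maker observes $\hat u_k(\beta)=u_k(\beta)+\delta_k'\beta$. The vectors $\delta_k$ are independent, with law $N(0,\sigma^2I)$ conditioned on $\|\delta_k\|\le\rho$. The noise in [1] is not truncated. We truncate it so that $\hat u_k$ is monotone and the responses are interior, as the multiplier equation requires.

A *threshold scheme* chooses $t_1,\dots,t_K\in[1,2]$ and responds with $\beta_k=b_k(t_k,\delta_k)$. As in [1], its failure probability is

$$P_{\rm err}=\mathbb P\big(\psi\ge(1-\eta)\psi^{\rm true}\big),\tag{3}$$

where $\psi$ is computed from these responses and the true utilities $u_k$.

Let $\hat\epsilon_{jk}$ and $\hat\lambda_k$ denote (1) and (2) with $\hat u_k$ in place of $u_k$. The *minimum-violation scheme* analyzed in [1, Theorems 3 and 4] solves

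$$\min_{t\in[1,2]^K}\ \sum_k(t_k-\gamma_k)^2\quad\text{subject to}\quad\min_{j\ne k}\hat\epsilon_{jk}\le(1-\eta)\psi^{\rm true}.\tag{4}$$

Ties are broken by any measurable rule. If (4) is infeasible, we take $t=\gamma$.

## III. Tight Finite Sample Complexity for I-IRL

Write $F(x)=\mathbb P(\|Z\|\le x)$ for $Z\sim N(0,I_d)$, and $\bar\sigma=\sigma\sqrt{\log(1/\sigma)}$.

### A. Main Result. Failure Probability of the Minimum-Violation Scheme

Let $P^*(K,\sigma)$ be the supremum of (3) over all instances, for the scheme (4).

**Theorem 1 (Worst-case failure probability).** *For all $K\ge2$ and $\sigma\in(0,\rho]$,*

$$c\,F\!\left(\frac{c}{\sigma K^{1/m}}\right)^{K}\ \le\ P^*(K,\sigma)\ \le\ 3\,F\!\left(\frac{C}{\sigma K^{1/m}}\right)^{K}.$$

*In particular, for $K\ge\sigma^{-m}$,*

$$\log P^*(K,\sigma)=-\frac{m-1}{m}\,K\log(K\sigma^m)+O(K).$$

**Theorem 2 (Critical horizon).** *There are constants $c_0,C_0>0$ such that, as $\sigma\to0$ and $K\to\infty$,*

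$$P^*(K,\sigma)\to1\ \text{ if }K\le c_0\bar\sigma^{-m},\qquad P^*(K,\sigma)\to0\ \text{ if }K\ge C_0\bar\sigma^{-m}.$$

*Discussion.* The lower bounds use a linear budget and quadratic utilities. They count only outcomes on which (4) is feasible, so they do not depend on our convention for infeasibility. The upper bounds do not depend on the convention (2). They hold even if the adversary chooses arbitrary positive multipliers after seeing all the data.

The bound of [1, Theorem 4] is $\Phi\big(2L\Delta_{\max}\kappa/\sqrt{\operatorname{Tr}\Sigma}\big)^K$. Here $\Sigma$ is the noise covariance, $\Delta_{\max}$ bounds the range of the $\hat\epsilon_{jk}$, and $\kappa$ bounds

$$\frac{\max_k\|\nabla u_k(\beta_k)\|^2/\|\nabla g(\beta_k)\|}{\min_{j\ne k}\|\nabla u_k(\beta_k)-\nabla u_k(\beta_j)\|^2}.$$

These quantities cannot both stay bounded as $K$ grows. Let $R$ and $r$ be the largest and smallest distances between responses. Under (B1) and (B2), $\Delta_{\max}\ge cR^2-Cr^2$ and $\kappa\ge c/r^2$. A volume comparison gives $R\ge cK^{1/m}r$. Hence $\Delta_{\max}\kappa\ge cK^{2/m}-C$, and on our class that bound tends to one as $K\to\infty$.

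Truncation changes the joint law of the noise by at most $CKe^{-\rho^2/4\sigma^2}$ in total variation. This is negligible near the critical horizon. The asymptotics for fixed $\sigma$ and $K\to\infty$ do use truncation.

### B. The Best Possible Threshold Scheme

A scheme has *violation cap* $w\in[0,1]$ if $|t_k-\gamma_k|\le w$ for every $k$. It may be randomized, and it may depend on the whole instance and on all the noise vectors.

For $w>0$, the *rounding scheme* divides $[1,2]$ into $\lceil1/w\rceil$ equal intervals and moves each threshold to the midpoint of its interval. For $w=0$ it changes nothing.

**Theorem 3 (Optimal trade-off between violation and failure).** *Let $h>0$ solve $Kh^{m-1}\max(h,w)=1$.*

1. *There is an instance on which every scheme with violation cap $w$ has $P_{\rm err}\ge F(ch/\sigma)^K$.*
2. *On every instance, the rounding scheme has $P_{\rm err}\le3F(Ch/\sigma)^K$.*

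*Put $K_w=\bar\sigma^{-(m-1)}/\max(\bar\sigma,w)$. As $\sigma\to0$, the minimax failure probability tends to one if $K\le cK_w$ and to zero if $K\ge CK_w$.*

*Discussion.* For $w=0$ these bounds have the same form as those of Theorem 1. Thus, in the worst case and up to constants, the minimum-violation scheme is no more reliable than leaving the thresholds unchanged. No cap below $K^{-1/m}$ improves this rate.

For $w\ge K^{-1/m}$ and $Kw\sigma^{m-1}\ge1$, the logarithm of the minimax failure probability is

$$-K\log(Kw\sigma^{m-1})+O(K).$$

A fixed positive cap therefore lowers the critical horizon from order $\bar\sigma^{-m}$ to order $\bar\sigma^{-(m-1)}$. Rounding is causal and does not use the utilities to set the thresholds. Its price is that it may move every threshold.

## IV. Example. Worst-Case Utility Functions for a Linear Budget

As in the radar example of [1], let the budget be linear. Take

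$$g(\beta)=p'\beta,\quad p=\frac{\mathbf 1}{\sqrt m},\qquad u_k(\beta)=p'\beta-\frac\mu2\|\beta-\alpha_k\|^2,\quad \alpha_k=v_k+\gamma_kp,\tag{5}$$

where $v_k\perp p$ and $\|v_k\|\le\mu$. We call $\alpha_k$ the *probe*. Write $\delta_k=\mu\xi_k+\tau_kp$ with $\xi_k\perp p$, and let $\omega_k=t_k-\gamma_k$. The response is

$$\beta_k=\alpha_k+\xi_k+\omega_kp.\tag{6}$$

This is an instance. Condition (B1) is clear. On $\Omega$ we have $|\partial_iu_k-m^{-1/2}|\le3\mu\sqrt m$, which gives (B2). Since $\|\xi_k\|\le\rho/\mu\le\mu$, the coordinates of (6) are at least $m^{-1/2}-2\mu\ge\mu$, which gives (B3).

Fix a unit vector $e\perp p$ and a sufficiently small constant $c_2\le\mu/2$. In both designs below, the smallest distance between probes is $\ell$, so that $\psi^{\rm true}=\mu\ell^2/2$.

**Design A (against the minimum-violation scheme).** Let $\ell\le c_2K^{-1/m}$ and $1\le n\le K/2$. Take a cubic grid of mesh $10\ell$ in

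$$\{v+\gamma p:\ v\perp p,\ \|v\|\le\mu/2,\ 5/4\le\gamma\le7/4\}.$$

It has at least $K$ sites. Place $K-n$ probes at distinct sites. Give $n$ of these probes $\alpha_k$ a *twin*

$$\alpha_j=\alpha_k+\ell(Ae+Bp),\qquad A=\sqrt{(1-\eta)/2},\quad B=\sqrt{(1+\eta)/2}.$$

The decision maker can reach its target by moving the thresholds of any twin pair closer together. All pairs cost the same without noise. With small noise, (4) selects the pair whose responses the noise has pushed closest together. For that pair it is likely to underestimate the true margin, and so it moves the thresholds too little.

**Design B (against every scheme).** Let $h$ be as in Theorem 3 and $\ell=c_2h$. The sites are the points $v+\gamma p$, where

- $v$ lies on a cubic grid of mesh $10\ell$ through the origin in $\{v\perp p:\|v\|\le\mu/2\}$;
- $\gamma\in[1,2]$ and $\gamma-1$ is a multiple of $3\max(h,w)$.

There are at least $(c/\ell)^d/(3\max(h,w))\ge K$ sites. Put $\alpha_1=p$ and $\alpha_2=p+\ell e$. Place the remaining probes at distinct sites other than $p$.

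## V. Conclusion and Extensions

We determined the worst-case failure probability of the I-IRL scheme of [1], and of the best scheme with any given violation cap, up to the constants in Theorems 1 and 3. Quadratic utilities centered on a grid, with a few close pairs, attain the worst case.

The constants depend on the dimension and have not been optimized. The worst case is taken over budgets and thresholds as well as utilities, and our designs are matched to them. The best design for an adversary that knows neither remains open. Finally, success here means success under the margin criterion (3). For long horizons, noise alone makes the true budget fail the exact test. This does not rule out estimating the budget by a method that models the noise.

## VI. Appendix

### A. Elementary Bounds on $F$

We use the standard estimates

$$c\min(1,x)^d\le F(x)\le\min(1,x)^d,\qquad ce^{-x^2}\le1-F(x)\le Ce^{-x^2/4}.\tag{7}$$

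For each constant $a>0$ they imply the following.

- **(F1)** There are $C$ and $x_0>0$ such that $(ax)^d\le F(Cx)$ for $x\le x_0$.
- **(F2)** For each $x_0>0$ there is $C$ such that both $\exp(-e^{-ax^2})$ and $F(ax)^{1/4}$ are at most $F(Cx)$ for $x\ge x_0$.
- **(F3)** There is $M\ge1$ with the following property. If $h^{-d}\le K\le h^{-m}$ and $\sigma\to0$, then $F(ah/\sigma)^K$ tends to one when $h\ge M\bar\sigma$ and to zero when $h\le\bar\sigma/M$.

For (F3), note that $K(1-F(ah/\sigma))$ is at most $C\bar\sigma^{-m}\sigma^{a^2M^2/4}$ in the first case. It is at least $c\bar\sigma^{-d}\sigma^{a^2/M^2}$ in the second.

### B. The Probability that the True Budget Passes

Say that a set $S$ of rounds *passes* if some positive multipliers make $\epsilon_{jk}\ge0$ for all $j,k\in S$. Since $\psi^{\rm true}\ge0$, every set of rounds passes on the failure event (3). All our upper bounds come from the next proposition.

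**Proposition 1.** *There is a constant $n_0$ with the following property. Consider any instance, and a set $S$ of $n\ge n_0$ rounds with deterministic thresholds $t_k\in[1,2]$ taking at most $N$ values. Put $h_S=\min\{n^{-1/m},(N/n)^{1/d}\}$. Then*

$$\mathbb P(S\text{ passes})\le F(Ch_S/\sigma)^n.$$

The idea is that each noisy response excludes the other responses from a convex set. We bound the volume of the configurations that respect all these exclusions.

**Coordinates.** Replace $\beta$ by $y=(z,t)$, where $z$ consists of the first $d$ coordinates of $\beta$ and $t=g(\beta)$. This maps $\Omega$ bijectively onto the convex set

$$D=\{(z,t):z\ge0,\ g(z,0)\le t\le3\},$$

which has diameter at most $C$. Write the last coordinate of $\beta$ as $\varphi(z,t)$. By (B1), $\varphi$ is concave, and its first and second derivatives are bounded by $C$.

The function $U_k(z,t)=u_k(z,\varphi(z,t))$ is concave with bounded Hessian. Let $J$ be the Jacobian of $z\mapsto(z,\varphi(z,t))$. For $|\tau|\le\rho$,

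$$\nabla_z^2(U_k+\tau\varphi)=J'\nabla^2u_kJ+(\partial_mu_k+\tau)\nabla_z^2\varphi\preceq-\mu I.\tag{8}$$

Let $(x_k,t_k)$ and $y_k=(z_k,t_k)$ be the coordinates of $b_k(t_k,0)$ and $b_k(t_k,\delta_k)$. Put $r_k=\|z_k-x_k\|$. By (B1) and (B3), $D$ contains a ball of radius $c$ around $(x_k,t_k)$.

**Lemma 1.** *The $z_k$ are independent and have densities $\pi_k\le C\sigma^{-d}$. For $\|z-x_k\|\le c$,*

$$\pi_k(z)\ge c\,\sigma^{-d}\exp(-C\|z-x_k\|^2/\sigma^2).$$

*Proof.* Independence is inherited from the $\delta_k$. Let $\tau$ be the last coordinate of $\delta_k$. By (B3) and (8), $z_k$ is characterized by its first-order condition. This says that the first $d$ coordinates of $\delta_k$ equal $\Psi_\tau(z_k)$, where

$$\Psi_\tau(z)=-\nabla_z(U_k+\tau\varphi)(z,t_k).$$

By (8), $\Psi_\tau$ is injective and its Jacobian determinant lies in $[\mu^d,C]$. If $q$ is the density of $\delta_k$, then

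$$\pi_k(z)=\int_{-\rho}^{\rho}q(\Psi_\tau(z),\tau)\,\det\nabla\Psi_\tau(z)\,d\tau .$$

Since $\sigma\le\rho$, on its support $q$ lies between $1$ and $C$ times the $N(0,\sigma^2I)$ density. This gives the upper bound. For the lower bound, integrate over $|\tau|\le c\sigma$ and use $\|\Psi_\tau(z)\|\le C(\|z-x_k\|+|\tau|)$. ∎

**Excluded sets.** Put $\nu_k=\partial_tU_k(x_k,t_k)$ and

$$f_k(z,t)=U_k(x_k,t_k)+\nu_k(t-t_k)-U_k(z,t).$$

This function is convex, and it vanishes together with its gradient at $(x_k,t_k)$. Therefore

$$f_k(z,t)\le C\big(\|z-x_k\|^2+(t-t_k)^2\big),\qquad f_k(z,t_k)\ge\tfrac\mu2\|z-x_k\|^2.\tag{9}$$

For a sign $s_k\in\{-1,1\}$, define the convex set

$$G_k=\{y=(z,t)\in D:\ f_k(y)<f_k(y_k),\ s_k(t-t_k)\ge0\}.$$

Equation (1) can be rewritten as

$$\epsilon_{jk}/\lambda_k=(1/\lambda_k-\nu_k)(t_j-t_k)+f_k(y_j)-f_k(y_k).$$

If $s_k(1/\lambda_k-\nu_k)\le0$, then $y_j\in G_k$ forces $\epsilon_{jk}<0$. So if $S$ passes, there are signs for which

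$$y_j\notin G_k\quad\text{for all distinct }j,k\in S.\tag{10}$$

By (9), there is a constant $c_1>0$ such that, when $r_k>0$,

$$G_k\supseteq\{(z,t):\|z-x_k\|\le c_1r_k,\ 0\le s_k(t-t_k)\le c_1r_k\}.\tag{11}$$

Also by (9),

$$(z,t_k)\in G_k\ \Longrightarrow\ \|z-x_k\|\le Cr_k.\tag{12}$$

Below, $\operatorname{vol}$ denotes Lebesgue measure in $\mathbb R^d$.

**Lemma 2.** *Let $S$ be any set of $n\ge1$ rounds whose thresholds take at most $N$ values. For any points $y_k=(z_k,t_k)\in D$ and any signs, put*

$$E_k=\{z:\ (z,t_k)\in G_k,\ \ (z,t_k)\notin G_j\text{ for all }j\in S\setminus\{k\}\}.$$

*Then $\sum_{k\in S}\operatorname{vol}E_k\le C\min(n^{1/m},N)$.*

*Proof.* Rounds with the same threshold have disjoint sets $E_k$. This gives the bound $CN$.

For the other bound, put $r_0=n^{-1/m}$. By (12), the rounds with $r_k<r_0$ contribute at most $Cnr_0^d=Cn^{1/m}$.

Now fix $r=2^ir_0\le\operatorname{diam}D$ with $i\ge0$, and consider the rounds with $r\le r_k<2r$. Partition $\mathbb R^m$ into cubes of diameter $c_1r/3$. Group these rounds by their sign and by the cube containing $(x_k,t_k)$. There are at most $Cr^{-m}$ groups.

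Take a group with sign $s$ and a member $k_0$. Define

$$o=(z_o,t_o)=(x_{k_0},\ t_{k_0}+2sc_1r/3).$$

Every member $k$ satisfies $\|z_o-x_k\|\le c_1r/3$ and $c_1r/3\le s(t_o-t_k)\le c_1r$. Hence $o\in G_k$ by (11).

Project from the center $o$ onto the hyperplane $t=t_o-sc_1r$. On $E_k\times\{t_k\}$ this map is a dilation by a factor in $[1,3]$. By (12), all the images lie in one ball of radius $Cr$.

The images are disjoint. Otherwise, for some $j\ne k$, points $y\in E_k\times\{t_k\}$ and $\tilde y\in E_j\times\{t_j\}$ would lie on one ray from $o$, say with $y\in[o,\tilde y]$. Convexity would give $y\in G_j$, contrary to the definition of $E_k$.

Thus each group contributes at most $Cr^d$, and the scale $r$ contributes at most $Cr^{d-m}=C/r$. Summing over $i$ gives $C/r_0=Cn^{1/m}$. ∎

**Lemma 3.** *Fix the signs. Let $V_S$ be the $dn$-dimensional volume of the configurations $(z_k)_{k\in S}$ that satisfy (10) and have all $y_k\in D$. Then $V_S\le(Ch_S^d)^n$.*

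*Proof.* Put $V_\emptyset=1$. Suppose $V_S>0$, and draw such a configuration uniformly. Given the other coordinates, let $A_k$ be the set of values of $z_k$ that complete them to such a configuration. If $A_k$ is nonempty, the other coordinates satisfy (10) for $S\setminus\{k\}$. Fubini's theorem therefore gives

$$V_S\,\mathbb E[1/\operatorname{vol}A_k]\le V_{S\setminus\{k\}}.$$

By Jensen's inequality,

$$V_S\le V_{S\setminus\{k\}}\,\mathbb E\operatorname{vol}A_k.\tag{13}$$

Let $A_k^-=\{z\in A_k:f_k(z,t_k)<f_k(z_k,t_k)\}$. Given the other coordinates, $z_k$ is uniform on $A_k$. The level sets of the strictly convex function $f_k(\cdot,t_k)$ are null. By the symmetry of two independent uniform points of $A_k$,

$$\mathbb E\operatorname{vol}A_k=2\,\mathbb E\operatorname{vol}A_k^-.$$

For $j\ne k$ the set $G_j$ does not depend on $z_k$, so $A_k^-\subseteq E_k$. By Lemma 2, some $k\in S$ satisfies

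$$\mathbb E\operatorname{vol}A_k\le C\min(n^{1/m},N)/n.$$

Apply (13) to this $k$ and repeat with $S\setminus\{k\}$. This gives

$$V_S\le C^n\min\{(n!)^{-d/m},\ N^n/n!\}.$$

The lemma follows from $n!\ge(n/e)^n$. ∎

**Proof of Proposition 1.** Put $x=h_S/\sigma$. Lemmas 1 and 3, with a union bound over the $2^n$ sign vectors, give

$$\mathbb P(S\text{ passes})\le(Cx)^{dn}.$$

By (F1), this proves the claim for $x\le x_0$, where $x_0>0$ is a constant.

Suppose $x\ge x_0$. For a large constant $C_3$ and $n\ge n_0$, the points $(x_k,t_k)$ can be divided among at most $n/4$ cells of diameter at most $C_3h_S$. If $h_S=n^{-1/m}$, use cubes in $\mathbb R^m$. Otherwise use $d$-dimensional cubes in each of the at most $N$ threshold hyperplanes.

Form disjoint triples within the cells. At most two rounds per cell are left over, so there are at least $n/6$ triples. Label a triple so that $t_i\le t_k\le t_j$, and put $C_4=(C_3+1)/c_1$. Consider the event

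$$r_i\le h_S,\qquad r_j\le h_S,\qquad C_4h_S\le r_k\le2C_4h_S.$$

On this event, (11) gives $y_j\in G_k$ if $s_k=1$, and $y_i\in G_k$ if $s_k=-1$. So $S$ does not pass.

If $n_0$ is large, then $h_S$ is small enough for the lower bound of Lemma 1 to apply. The event then has probability at least

$$(cx^de^{-Cx^2})^3\ge6e^{-C'x^2}$$

for a constant $C'$, because $x\ge x_0$. The triples are independent. Hence $\mathbb P(S\text{ passes})\le\exp(-ne^{-C'x^2})$, and (F2) completes the proof. ∎

### C. Margins in the Example

In the instance (5), $\nabla u_k(\beta_k)=(1-\mu\omega_k)p-\mu\xi_k$. By (2),

$$\hat\lambda_k=\frac1{1-\mu\omega_k+\tau_k},\qquad\lambda_k=\frac1{1-\mu\omega_k}+O(\|\xi_k\|^2).\tag{14}$$

Both multipliers lie in $[0.9,1.2]$, since $\mu\le0.1$, $|\omega_k|\le1$ and $\rho\le0.01$. Put $R_{jk}=\|\beta_j-\beta_k\|$. Expanding the quadratics gives

$$\hat\epsilon_{jk}=\tfrac\mu2\hat\lambda_kR_{jk}^2,\qquad
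\epsilon_{jk}=\mu\lambda_k\big(\tfrac12R_{jk}^2+\xi_k'(\beta_j-\beta_k)\big)+O(\|\xi_k\|^2R_{jk}).\tag{15}$$

Let $\theta>0$ be a sufficiently small constant. Suppose $\|\xi_k\|\le\theta\ell$ and $R_{jk}\ge\ell/2$. Then (15) gives $\epsilon_{jk}\ge(1-C\theta)\mu\lambda_kR_{jk}^2/2$, with $C$ independent of $\theta$. Since $\psi^{\rm true}=\mu\ell^2/2$, we obtain two facts whenever $\|\xi_k\|\le\theta\ell$.

- **(M1)** If $R_{jk}\ge2\ell$, then $\epsilon_{jk}>\psi^{\rm true}$ and $\hat\epsilon_{jk}>\psi^{\rm true}$.
- **(M2)** If $R_{jk}\ge(1-2\theta)\ell$ and $\omega_k\ge0$, then $\epsilon_{jk}>(1-\eta)\psi^{\rm true}$.

Truncation reweights the law of $\|\xi_k\|$ by a nonincreasing function. Hence

$$\mathbb P(\|\xi_k\|\le\theta\ell)\ge F(\mu\theta\ell/\sigma).\tag{16}$$

**Lemma 4.** *In Design A, suppose that $\|\xi_i\|\le\theta\ell$ for every round, and that $|\tau_i|\le\theta$ for every round in a twin pair. Then (4) is feasible, and its solution changes thresholds in just one twin pair, each by at most $\ell$. Label that pair so that $\alpha_j=\alpha_k+\ell(Ae+Bp)$. The scheme fails if*

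$$\min(e'\xi_k,\,-e'\xi_j)\ \ge\ C_5\left(\frac{\|\xi_j\|^2+\|\xi_k\|^2}{\ell}+(|\tau_j|+|\tau_k|)\,\ell\right),\tag{17}$$

*where the constant $C_5$ does not depend on $\theta$.*

*Proof.* Moving the thresholds of a twin pair to their midpoint costs at most $\ell^2$. For small $\theta$ it gives

$$\hat\epsilon_{jk}\le1.2(A+2\theta)^2\psi^{\rm true}\le2A^2\psi^{\rm true}=(1-\eta)\psi^{\rm true}.$$

So (4) is feasible, and every solution has $|\omega_i|\le\ell$ for all $i$. Each response then lies within $3\ell$ of its site, where a twin shares the site of its partner. Thus (M1) applies to all rounds at different sites.

It follows that a twin pair meets the constraint in (4). By optimality, no threshold outside this pair changes. Fact (M2) applies to all the other twin pairs.

At $\omega=0$ the noisy margin is at least

$$\frac{(1-2\theta)^2}{1+\theta}\,\psi^{\rm true}>(1-\eta)\psi^{\rm true}.$$

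So the solution has $\omega\ne0$. The constraint holds there with equality, since otherwise $\omega$ could be scaled down. In particular, $\hat\epsilon_{jk}$ and $\hat\epsilon_{kj}$ are both at least $(1-\eta)\psi^{\rm true}$.

For the selected pair, $R_{jk}\le4\ell$ and $\xi_k'(\beta_j-\beta_k)=A\ell\,e'\xi_k+\xi_k'(\xi_j-\xi_k)$. By (14) and (15),

$$\epsilon_{jk}-\hat\epsilon_{jk}=\mu\lambda_kA\ell\,e'\xi_k+O\big(\|\xi_j\|^2+\|\xi_k\|^2+|\tau_k|\ell^2\big).$$

The same formula holds with $j,k$ exchanged and $e$ replaced by $-e$. For $C_5$ large, (17) makes both differences nonnegative. Then $\psi\ge(1-\eta)\psi^{\rm true}$. ∎

### D. Proof of Theorem 1

**Upper bound.** The number $\hat\epsilon_{jk}$ depends on the thresholds only through $t_j$ and $t_k$. A solution of (4) therefore changes at most two thresholds. On the failure event the unchanged rounds pass, with their original thresholds.

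This has two consequences. Some set of $K-2$ rounds passes with its original thresholds. So does at least one of any three fixed disjoint sets of $\lfloor K/3\rfloor$ rounds. Put $x=K^{-1/m}/\sigma$. For $K\ge\max(3n_0,8)$, Proposition 1 and union bounds give

$$P_{\rm err}\le\min\big\{K^2F(Cx)^{K-2},\ 3F(Cx)^{K/4}\big\}.$$

Since $x^d\ge1/K$, the first term is at most $K^4(Cx)^{dK}\le(C'x)^{dK}$. By (F1), this proves the bound for $x$ below a constant. Above that constant, apply (F2) to the second term.

For the remaining bounded values of $K$ we have $x\ge c$. Then $3F(Cx)^K\ge1$ if $C$ is large.

**Lower bound.** Use Design A with $n=1$ and $\ell=c_2K^{-1/m}$. Put $a=\min(\theta\ell,\sigma)$. Require $\|\xi_i\|\le\theta\ell$ outside the twin pair, and within it require

$$\|\xi_k-ae/2\|\le a/4,\qquad\|\xi_j+ae/2\|\le a/4,\qquad|\tau_j|,|\tau_k|\le\theta^2\sigma.$$

Lemma 4 applies. The left side of (17) is at least $a/4$. Since $a\le\theta\ell$ and $\theta\sigma\ell\le a$, the right side is at most $4C_5\theta a$. So the scheme fails, provided $\theta\le1/(16C_5)$.

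For each of the two twin rounds, the required noise vectors form a set of volume at least $ca^d\sigma$ inside $\{\|\delta\|\le\sigma\}$. By (7), this set has probability at least

$$c(a/\sigma)^d\ge cF(\mu\theta\ell/\sigma).$$

Independence and (16) give $P_{\rm err}\ge cF(\mu\theta\ell/\sigma)^K$.

The logarithmic form of the theorem follows from (7). ∎

### E. Proof of Theorem 2

The second limit follows from Theorem 1 and (F3), with $h=K^{-1/m}$.

For the first limit, fix $n$. Use Design A with $\ell=M\bar\sigma$, where $M$ is a constant with $(\mu\theta M)^2\ge4(m+1)$. The design is available if $2n\le K\le c_0\bar\sigma^{-m}$, where $c_0=(c_2/M)^m$. By (7) and (16), the hypotheses of Lemma 4 fail with probability at most $CK\sigma^{m+1}+o(1)=o(1)$.

Below, $O_P$ and $o_P$ denote orders in probability as $\sigma\to0$. The noise vectors of the $2n$ twin rounds are $O_P(\sigma)$. For a twin pair $(j,k)$, put

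$$X=\mu e'\xi_k/\sigma,\qquad Y=-\mu e'\xi_j/\sigma,\qquad\zeta=\sigma(X+Y)/\mu.$$

The $2n$ variables $X,Y$ converge jointly in law to independent standard normals.

We first find which pair the scheme selects. By (6),

$$R_{jk}^2=A^2\ell^2-2A\ell\zeta+O_P(\sigma^2)+(t_j-t_k)^2.$$

Uniformly over violations of size at most $\ell$, both noisy multipliers are $1+O_P(\ell)$. The pair meets the constraint in (4) exactly when

$$\min(\hat\lambda_j,\hat\lambda_k)R_{jk}^2\le2A^2\ell^2.$$

So it meets the constraint if $|t_j-t_k|\le T^-$, and does not if $|t_j-t_k|>T^+$, where

$$T^\pm=\big(A^2\ell^2+2A\ell\zeta+O_P(\sigma^2+\ell^3)\big)^{1/2}=A\ell+\zeta+o_P(\sigma).$$

The last step uses $\sigma^2/\ell+\ell^2=o(\sigma)$.

The least cost of reducing the threshold gap from $B\ell$ to $T$ is $(B\ell-T)^2/2$. Hence the least cost of using this pair is

$$\tfrac12\big((B-A)\ell-\zeta+o_P(\sigma)\big)^2.$$

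We have $B>A$ and $\ell/\sigma\to\infty$, and ties among the limiting values of $X+Y$ have probability zero. With probability tending to one, the scheme therefore selects the pair with the largest $X+Y$.

The right side of (17) is $o_P(\sigma)$, and its left side is $\sigma\min(X,Y)/\mu$. Moreover, $\min(X,Y)>0$ exactly when $|X-Y|<X+Y$. In the Gaussian limit, the differences $X-Y$ are independent of all the sums $X+Y$ and have the same variance. So, for independent standard normals $N_0,\dots,N_n$,

$$\liminf P^*(K,\sigma)\ \ge\ \mathbb P\Big(|N_0|<\max_{1\le i\le n}N_i\Big)\ \ge\ 1-\frac2{n+1}.$$

The last inequality holds because each of $N_0$ and $-N_0$ exceeds the maximum with probability $1/(n+1)$. Since $K\to\infty$, the number $n$ is arbitrary. ∎

### F. Proof of Theorem 3

**Statement 1.** Use Design B, and suppose that $\|\xi_k\|\le\theta\ell$ for all $k$. Consider any thresholds in $[1,2]$ with $|\omega_k|\le w$.

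Since $\gamma_1=\gamma_2=1$, we have $\omega_1,\omega_2\ge0$. The components of $\beta_1$ and $\beta_2$ orthogonal to $p$ are at distance at least $(1-2\theta)\ell$. So (M2) applies to both $\epsilon_{12}$ and $\epsilon_{21}$.

Take any other pair $j\ne k$.

- If $\gamma_j=\gamma_k$, the components of the responses orthogonal to $p$ are at distance at least $(9-2\theta)\ell\ge2\ell$.
- If $\gamma_j\ne\gamma_k$, then $|t_j-t_k|\ge3\max(h,w)-2w\ge h\ge2\ell$.

In both cases (M1) applies. Thus every admissible choice of thresholds fails. By (16), this event has probability at least $F(\mu\theta c_2h/\sigma)^K$.

**Statement 2.** We have $h=\min\{K^{-1/m},(Kw)^{-1/d}\}$. The rounded thresholds are deterministic, and for $w>0$ they take at most $2/w$ values. For $K\ge n_0$, apply Proposition 1 to the set $S$ of all rounds, for which $h_S\le2h$. For $K<n_0$ we have $h/\sigma\ge c$, and the claimed bound exceeds one if $C$ is large.

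**The limits.** The definition of $h$ gives $h^{-d}\le K\le h^{-m}$. Let $M\ge1$. Then $K\le M^{-m}K_w$ implies $h\ge M\bar\sigma$, and $K\ge M^mK_w$ implies $h\le\bar\sigma/M$. Now apply (F3). ∎
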